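\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ne}{N_{\mathrm{eff}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{\bf Semi-Supervised Conditional Diffusion via Null-Label Correction: Class Overlap and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unlabeled data can be given to a conditional diffusion model under a null label, but existing guarantees of a benefit assume a structural link between the marginal and conditional problems. We show that small class overlap, measured by the Bayes error, is enough, and we determine how much it gives. First, we add an accept--reject step, driven by the null-label score, to the conditional sampler. Take any distribution with finitely many classes, and suppose that the null-label and conditional path laws have errors $\varepsilon_0$ in total variation and $\varepsilon_1$ in Hellinger distance. The corrected sampler is then within total variation $O(\varepsilon_0+\sqrt{\rho_\tau}\,\varepsilon_1+\varepsilon_1^2)$ of the early-stopped target, where $\rho_\tau$ is the Bayes error at the stopping time and the constant is universal. This dependence is optimal when $\varepsilon_0\le\varepsilon_1$. Second, consider a fixed number of $\beta$-H\"older class densities supported on $[0,1]^d$, with Bayes error at most $\rho$. We prove that the minimax risk from $N$ observations, of which $N_\ell$ are labeled, has the order of the supervised risk at sample size $\min\{N,\,N_\ell/(\rho+N_\ell^{-\beta/(\beta+d)})\}$. This holds in both total variation and Wasserstein-1 distance, with no logarithmic gap. The corrected diffusion sampler, with an extrapolation step and tuning based on $\beta$ and $\rho$, attains the total variation rate. A projection estimator attains both rates without knowing $\rho$.
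\end{abstract}

\noindent{\it Keywords:} Semi-supervised learning, diffusion models, conditional distribution, Bayes error, minimax rate

\section{Introduction}

Learning to sample from a conditional distribution $P_{X|Y}$ is a basic task of generative modeling. Conditional diffusion models \citep{ho} solve it at minimax rates when every observation is labeled \citep{fu24,tang}. In many applications, however, only $N_\ell$ of the $N$ observations of $X$ come with a label $Y$. It is then important to know how many labels the remaining observations can replace.

Semi-supervised learning (SSL) has a long history for classification, where gains are obtained from identifiable mixtures \citep{castelli} or separated clusters \citep{rigollet,singh}. The theory for conditional generation is recent. \citet{su} propose label-augmented conditional diffusion (LACD), which trains one score network on all observations and gives the unlabeled ones a null label $\varnothing$. For $\beta$-H\"older densities in dimension $d$ and $N_u=N-N_\ell$, they obtain the total variation (TV) rate $N_\ell^{-1/2}+N_u^{-\beta/(2\beta+d)}$, up to logarithms. This requires a structural consistency condition, under which the excess marginal loss of a network controls its excess conditional loss. They leave lower bounds open. \citet{liu} and \citet{chong} obtain gains from low-dimensional representations, and \citet{you} study pseudo-labeling empirically. These works do not say what unlabeled data are worth when no such structure is assumed.

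In this work, we answer that question in terms of the Bayes error $\rho$ of predicting $Y$ from $X$. For a fixed number of $\beta$-H\"older class densities supported on $[0,1]^d$, the minimax risks in TV and Wasserstein-1 ($W_1$) distance have the order of the supervised risks at the sample size
\begin{equation}\label{neff}
\Ne=\min\left\{N,\ \frac{N_\ell}{\rho+N_\ell^{-\beta/(\beta+d)}}\right\}.
\end{equation}
To reach TV error $\delta$, one needs order $\delta^{-2-d/\beta}$ observations, and labels on a fraction of order $\rho+\delta$ of that number are necessary and sufficient. No margin, smoothness of the decision boundary or latent structure is required. For deterministic labels and enough unlabeled data, the TV rate improves from $N_\ell^{-\beta/(2\beta+d)}$ to $N_\ell^{-\beta/(\beta+d)}$. The $W_1$ rate is then faster than $N_\ell^{-1/2}$ whenever $\beta>d-2$.

We also show how a diffusion model can realize the gain. Training is left as it is, and the sampler accepts or rejects each conditional trajectory using the null-label score. For any distribution with finitely many classes, this multiplies the effect of the conditional error $\varepsilon_1$ by a factor of order $\sqrt{\rho_\tau}+\varepsilon_1$, at the price of adding the null-label error. Here $\rho_\tau$ is the Bayes error at the early-stopping time. In particular, the conditional error is squared when the classes do not overlap. Neither the constant nor the number of trajectories depends on the dimension or on the number of classes.

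Several ingredients are known. Class-conditional diffusions have been used as classifiers \citep{li}, and likelihood ratios have been tracked along trajectories \citep{koulischer,skreta}. Rejection with a learned discriminator is due to \citet{azadi} and \citet{na}, and truncated rejection sampling is analyzed by \citet{block}. Our passage from Hellinger to $L^1$ error follows the small-loss bounds of \citet{foster}. Our projection estimator uses the debiasing of \citet{robins} and \citet{ppi}. The supervised $W_1$ rates are those of \citet{niles} and, in dimension two, \citet{park}. To our knowledge, the law \eqref{neff}, the corrected sampler and its error bound are new.

Section~\ref{sec:method} describes the method, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} concludes. All proofs are in the Supplementary Materials that follow.

\section{Methodology}\label{sec:method}

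\subsection{Problem Setup and Class Overlap}

Let $X\in\R^d$ and $Y\in\mathcal Y=\{0,\dots,K-1\}$ have joint law $P$, where $K\ge2$ and $\pi_y=P(Y=y)>0$. We observe $N_\ell\ge1$ independent copies of $(X,Y)$ and $N_u\ge0$ further independent copies of $X$. Put $N=N_\ell+N_u$. For a distance $D$, the loss of an estimator is
\[
\E_Y D(P_{X|Y},\widehat P_{X|Y})=\sum_y\pi_y D(P_{X|Y=y},\widehat P_{X|Y=y}).
\]
We measure class overlap by the Bayes error $\rho(P)=1-\E\max_yP(Y=y\mid X)$. It is zero exactly when the label is a function of $X$.

\subsection{Label-Augmented Diffusion and Its Path Laws}

We use the forward process $X_t=X+W_t$, where $W$ is a Brownian motion. The Ornstein--Uhlenbeck process differs from it by a change of time and scale. Let $\phi_t$ be the density of $\mathcal N(0,tI_d)$. Write $p_t(\cdot|y)$ for the density of $X_t$ given $Y=y$, and $p_t(\cdot|\varnothing)$ for the marginal density of $X_t$. Let $\rho_t$ be the Bayes error of predicting $Y$ from $X_t$.

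Training produces an estimate $\hat s(x,\tilde y,t)$ of $\nabla\log p_t(x|\tilde y)$ for each $\tilde y\in\mathcal Y\cup\{\varnothing\}$, and a probability vector $\hat\pi$ estimating $\pi$. We only require $\hat s$ to be measurable with at most linear growth in $x$, locally uniformly in $t>0$. For a stopping level $u>0$ and a horizon $T$, the reverse process is
\begin{equation}\label{sde}
\mathrm d\omega_t=\hat s(\omega_t,\tilde y,u+T-t)\dd t+\mathrm d\overline W_t,\qquad t\in[0,T],\quad\omega_0\sim\mathcal N(0,TI_d).
\end{equation}
The standard conditional sampler takes $\tilde y=y$ and $u=\tau$, and returns $\omega_T$.

Let $\mathbb W$ be the law of \eqref{sde} with zero drift. By Girsanov's theorem, the law of \eqref{sde} has $\mathbb W$-density
\begin{equation}\label{gir}
q^u_{\tilde y}(\omega)=\exp\Big\{\int_0^T\hat s(\omega_t,\tilde y,u+T-t)\cdot\mathrm d\omega_t-\frac12\int_0^T\|\hat s(\omega_t,\tilde y,u+T-t)\|^2\dd t\Big\}.
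\end{equation}
It can be computed from the scores along the path. The ideal path is $(X_{u+T-t})_{t\le T}$. Brownian motion is reversible with respect to Lebesgue measure, so the joint law of this path and $Y$ has density
\begin{equation}\label{ideal}
F^u_y(\omega)=\pi_y\,p_u(\omega_T|y)/\phi_T(\omega_0).
\end{equation}
The corresponding density of the model is $G^u_y=\hat\pi_yq^u_y$. We write $F^u=\sum_yF_y^u$ and $G^u=\sum_yG_y^u$.

\subsection{Null-Label Correction}

The network contains two models of the marginal path law $F^u$. One is the mixture $G^u$ of its class models. The other is $q^u_\varnothing$, which benefits from all $N$ observations. Algorithm~\ref{alg} moves the first toward the second, using the acceptance probability
\begin{equation}\label{acc}
A^u(\omega)=\min\left\{1,\ \frac{q^u_\varnothing(\omega)}{2\sum_{y'}\hat\pi_{y'}q^u_{y'}(\omega)}\right\}.
\end{equation}

\begin{algorithm}[ht]
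\caption{\it Null-label corrected sampling.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\hat s$, $\hat\pi$, times $\tau$ and $T$, trial limit $M$, target label $y$.
\For{at most $M$ independent trials}
\State Simulate $\omega$ from \eqref{sde} with $\tilde y=y$ and $u=\tau$.
\State Evaluate \eqref{gir} along $\omega$ for every $\tilde y\in\mathcal Y\cup\{\varnothing\}$.
\State With probability $A^\tau(\omega)$, \Return $\omega_T$.
\EndFor
\State \Return the endpoint of the last trajectory.
\end{algorithmic}
\end{algorithm}

If the network is exact, about half of the trajectories are accepted, however rare the class. Each trajectory needs $K+1$ score evaluations per time step. The \emph{two-evaluation variant} keeps only the term $y'=y$ in \eqref{acc}, so a step costs the same as in classifier-free guidance.

\subsection{Extrapolation for Smooth Densities}\label{sec:extra}

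Early stopping causes a bias of order $\tau$, which is too large when $\beta>2$. We reduce it with a generalized jackknife \citep{schucany}. For $k\ge1$, put $c_j=(-1)^{j-1}\binom kj$ for $1\le j\le k$, and $\Lambda=\sum_j|c_j|=2^k-1$. A trial of the \emph{order-$k$ sampler} draws $j$ with probability $|c_j|/\Lambda$, simulates \eqref{sde} with $\tilde y=y$ and $u=j\tau$, and accepts with probability
\begin{equation}\label{acck}
\Big(\sum_{i=1}^kc_i\,q_y^{i\tau}(\omega)A^{i\tau}(\omega)\Big)_+\Big/\sum_{i=1}^k|c_i|\,q_y^{i\tau}(\omega).
\end{equation}
For $k=1$ this is Algorithm~\ref{alg}.

\section{Convergence Analysis}\label{sec:theory}

We first bound the error of Algorithm~\ref{alg} for an arbitrary distribution, and then determine the minimax rates under smoothness.

\medskip
\noindent\textbf{Notations and Metrics.} For densities $p$ and $q$, let $\TV(p,q)=\frac12\|p-q\|_1$ and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Recall that $\TV\le H$ and $H^2\le\KL$. The distance $W_1$ is the supremum of $\int\varphi\,(p-q)$ over 1-Lipschitz functions $\varphi$. The H\"older ball $\mathcal F^\beta(B)$ consists of the functions on $\R^d$ whose partial derivatives up to order $\lceil\beta\rceil-1$ are bounded by $B$, those of the highest order being $(\beta-\lceil\beta\rceil+1)$-H\"older with constant $B$. From Section~\ref{sec:minimax} on, the symbols $c$, $C$, $\lesssim$ and $\asymp$ refer to positive constants that depend only on $(\beta,d,K,B)$.

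\subsection{Error Decomposition}

The analysis rests on a deterministic inequality.

\begin{lemma}\label{lem:key}
Let $(F_y)$ and $(G_y)$ be probability densities on $\Omega\times\mathcal Y$, with marginals $F$ and $G>0$, and let $q$ be a probability density on $\Omega$. Put
\[
\varrho=\int(F-\max_yF_y),\qquad\varepsilon_0=\TV(F,q),\qquad\varepsilon_1^2=\sum_y\int(\sqrt{F_y}-\sqrt{G_y})^2.
\]
Then
\begin{align}
\sum_y\Big\|\frac{G_y}{G}\min(2G,q)-F_y\Big\|_1&\le2\varepsilon_0+8\sqrt\varrho\,\varepsilon_1+10\varepsilon_1^2,\label{key1}\\
\sum_y\big\|\min(2G_y,q)-F_y\big\|_1&\le2\varepsilon_0+5\varrho+4\varepsilon_1^2.\label{key2}
\end{align}
\end{lemma}

In \eqref{key1}, the class models enter in two ways. They supply the posterior $G_y/G$, whose error is damped where the true posterior is close to a point mass. They also supply the cap $2G$, which costs only second order.

Let $\varepsilon_0$ and $\varepsilon_1$ now denote these quantities for $F_y^\tau$, $G_y^\tau$ and $q_\varnothing^\tau$. By \eqref{ideal}, $\varrho=\rho_\tau$.

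\begin{theorem}\label{thm:sampler}
For every $P$, $\hat s$, $\hat\pi$, $\tau$, $T$ and $M$, the output of Algorithm~\ref{alg} satisfies
\[
\E_Y\TV(P_{X_\tau|Y},\widehat P_{X|Y})\le4\varepsilon_0+16\sqrt{\rho_\tau}\,\varepsilon_1+26\varepsilon_1^2+(7/8)^M.
\]
The two-evaluation variant satisfies the same inequality with right-hand side $4\varepsilon_0+10\rho_\tau+14\varepsilon_1^2+(7/8)^M$.
\end{theorem}

The standard sampler has error at most $2\varepsilon_1$. To compare the two in terms of training losses, define
\begin{align*}
\mathcal L_{\mathrm m}&=\int_\tau^{\tau+T}\E\|\hat s(X_t,\varnothing,t)-\nabla\log p_t(X_t|\varnothing)\|^2\dd t,\\
\mathcal L_{\mathrm c}&=\int_\tau^{\tau+T}\E\|\hat s(X_t,Y,t)-\nabla\log p_t(X_t|Y)\|^2\dd t.
\end{align*}
The usual Girsanov bound \citep{chen} states that the KL divergence from the ideal to the estimated path law is at most the divergence of the initial laws plus half the score loss. By convexity, the initial divergence is at most $\iota/2$, where $\iota=(\E\|X\|^2+d\tau)/T$. Pinsker's inequality and the chain rule give
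\begin{equation}\label{losses}
\varepsilon_0^2\le(\mathcal L_{\mathrm m}+\iota)/4,\qquad\varepsilon_1^2\le\KL(\pi\|\hat\pi)+(\mathcal L_{\mathrm c}+\iota)/2.
\end{equation}
Apart from the errors due to $\iota$, $\hat\pi$ and $M$, the correction therefore replaces $\sqrt{\mathcal L_{\mathrm c}}$ by $\sqrt{\mathcal L_{\mathrm m}}+\sqrt{\rho_\tau\mathcal L_{\mathrm c}}+\mathcal L_{\mathrm c}$. No relation between the two losses is assumed. The next result shows that, in the worst case, no sampler extracts more from the network.

\begin{theorem}\label{thm:oracle}
Let $K=2$ and $\rho,e_0,e_1\in[0,1]$. In this statement the losses are integrated over all $t>0$.
\begin{itemize}
\item[(i)] There are a score estimate $\hat s$ and two laws with smooth densities on $[0,1]^d$ and uniform labels, each with $\rho(P)\le\rho$, $\mathcal L_{\mathrm m}\le e_0^2$ and $\mathcal L_{\mathrm c}\le e_1^2$, such that every $\widehat P_{X|Y}$ satisfies, for at least one of the two laws,
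\[
\E_Y\TV(P_{X|Y},\widehat P_{X|Y})\ge\tfrac1{12}\big\{\min(e_0,e_1)+\sqrt\rho\,e_1+e_1^2\big\}.
\]
\item[(ii)] There is an instance with $\rho(P)=\mathcal L_{\mathrm m}=0$ and $\mathcal L_{\mathrm c}\le e_1^2$ on which the error of the standard sampler tends to $e_1/4$ as $\tau\to0$ and $T\to\infty$.
\end{itemize}
\end{theorem}

For data with a density and a finite second moment, let $\tau\to0$ and $T,M\to\infty$, with $\hat\pi=\pi$. The bound in (i) is then attained up to a constant by Algorithm~\ref{alg} if $e_0\le e_1$, and by the standard sampler otherwise.

\begin{remark}
Theorem~\ref{thm:sampler} also holds for the Euler discretization of \eqref{sde}. The integrals in \eqref{gir} become finite sums, and $\varepsilon_0,\varepsilon_1$ are measured between the laws on the time grid, so that they include the discretization error.
\end{remark}

\subsection{Minimax Rates}\label{sec:minimax}

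Fix $\beta>0$, and let $\mathcal P(\rho)$ be the set of laws that satisfy the following assumptions.

\begin{assumption}[Density Regularity]\label{a1}
Each $P_{X|Y=y}$ has a density in $\mathcal F^\beta(B)$ that vanishes outside $[0,1]^d$.
\end{assumption}

\begin{assumption}[Class Overlap]\label{a2}
The Bayes error satisfies $\rho(P)\le\rho$.
\end{assumption}

The classes may touch, and their supports may have arbitrarily many components. Nevertheless, smoothness forces one class to dominate each small cube, in the following sense. Write $f_y$ for $\pi_y$ times the density of $P_{X|Y=y}$, and let $r=\sum_yf_y-\max_yf_y$, so that $\int r=\rho(P)$.

\begin{lemma}\label{lem:dom}
Under Assumption~\ref{a1}, every cube $Q$ with center $z$ and side $h$ has a label $y_Q$ such that, for all $x\in\R^d$,
\[
\sum_{y\ne y_Q}f_y(x)\le C\Big(1+\frac{\|x-z\|}{h}\Big)^\beta\Big(h^{-d}\int_Qr+h^\beta\Big).
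\]
Consequently, $\rho_u\le C\{\rho(P)+u^{\beta/2}\}$ for all $u>0$.
\end{lemma}

Define the rate functions
\[
\Psi_{\TV}(m)=m^{-\frac{\beta}{2\beta+d}},\qquad
\Psi_{W_1}(m)=\begin{cases}m^{-1/2},&d=1,\\ \sqrt{\log(2+m)/m},&d=2,\\ m^{-\frac{\beta+1}{2\beta+d}},&d\ge3.\end{cases}
\]

\begin{theorem}\label{thm:minimax}
Let $B\ge B_0$, where $B_0$ depends only on $(\beta,d,K)$. For all $N_\ell\ge1$, $N_u\ge0$, $\rho\in[0,1]$ and $D\in\{\TV,W_1\}$,
\[
\inf_{\widehat P}\sup_{P\in\mathcal P(\rho)}\E\big[\E_YD(P_{X|Y},\widehat P_{X|Y})\big]\asymp\Psi_D(\Ne),
\]
with $\Ne$ as in \eqref{neff}. For each $D$, the upper bound is attained by an estimator that does not depend on $\rho$.
\end{theorem}

The estimator in this theorem is a debiased projection estimator. In TV distance, the rate is also attained by diffusion. Let $\hat\mu_y$ be the empirical law of the observations labeled $y$, or $\delta_0$ if there are none. Let $\hat\mu_\varnothing$ be the empirical law of all $N$ observations. When each observation also enters under the null label, the empirical denoising score matching loss is minimized over all functions by
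\begin{equation}\label{emp}
\hat s(\cdot,\tilde y,t)=\nabla\log(\hat\mu_{\tilde y}*\phi_t).
\end{equation}

\begin{theorem}\label{thm:diff}
Use the scores \eqref{emp}, and let $\hat\pi$ be the observed label frequencies. Take $k=\lceil\beta/2\rceil$, $\tau=\Ne^{-2/(2\beta+d)}$, $T\ge\Ne$ and $M\ge8\Lambda\log(2+\Ne)$. Then the order-$k$ sampler satisfies
\[
\sup_{P\in\mathcal P(\rho)}\E\big[\E_Y\TV(P_{X|Y},\widehat P_{X|Y})\big]\lesssim\Ne^{-\beta/(2\beta+d)}.
\]
\end{theorem}

The proof uses \eqref{emp} only to show that the squared path errors are of order $\tau^{-d/2}$ divided by the relevant sample size. Score losses of this order, up to logarithms, are known for kernel estimators \citep{zhang} and, when $d\ge3$, for ReLU networks \citep{fulee}.

When $N_u=0$, we have $N_\ell/2\le\Ne\le N_\ell$, which gives the following.

\begin{corollary}[Supervised counterpart]
Under the conditions of Theorem~\ref{thm:minimax} with $N_u=0$, the minimax risk is of order $\Psi_D(N_\ell)$ for every $\rho\in[0,1]$, including $\rho=0$.
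\end{corollary}

Small overlap is thus of no help without unlabeled data. Table~\ref{tab} compares the rates.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
\hline
Regime&TV&$W_1$ ($d\ge3$)\\\hline
Supervised, any $\rho$&$N_\ell^{-\frac\beta{2\beta+d}}$&$N_\ell^{-\frac{\beta+1}{2\beta+d}}$\\\hline
SSL, $\rho\ge N_\ell^{-\beta/(\beta+d)}$&$(\rho/N_\ell)^{\frac\beta{2\beta+d}}$&$(\rho/N_\ell)^{\frac{\beta+1}{2\beta+d}}$\\\hline
SSL, $\rho\le N_\ell^{-\beta/(\beta+d)}$&$N_\ell^{-\frac\beta{\beta+d}}$&$N_\ell^{-\frac{\beta+1}{\beta+d}}$\\\hline
\end{tabular}
\caption{Minimax rates. The SSL rows assume that $N$ is at least the second term in \eqref{neff}.}\label{tab}
\end{table}

For fixed $\rho>0$, the exponent of $N_\ell$ is unchanged, and each label is worth order $1/\rho$ supervised observations. For $\rho=0$, the exponent improves. In both cases, unlabeled data stop improving the rate once $N$ reaches the second term in \eqref{neff}. Solving $\Psi_{\TV}(\Ne)\lesssim\delta$ gives the requirements
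\[
N\gtrsim\delta^{-2-d/\beta}\qquad\text{and}\qquad N_\ell\gtrsim(\rho+\delta)\,\delta^{-2-d/\beta}.
\]

\begin{remark}\label{rem:kl}
The rate cannot be obtained by bounding the KL risk and applying Pinsker's inequality. For $\rho=0$ and every $N_u$, the minimax risk in $H^2$, and hence in KL, is at least $cN_\ell^{-\beta/(\beta+d)}$. That route can therefore give only the square root of the optimal TV rate.
\end{remark}

\begin{remark}\label{rem:su}
\citet{su} assume that all class densities are bounded below, which keeps the Bayes error away from zero for balanced classes. For densities that are H\"older on the cube with values in $[1/2,2]$, the minimax TV risk is at least $cN_\ell^{-\beta/(2\beta+d)}$ for every $N_u$. Any finite family of densities can be written in their embedding form, by the construction they give for location families. Their faster rate therefore depends essentially on structural consistency.
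\end{remark}

\section{Conclusion}\label{sec:conc}

For H\"older class densities and a fixed number of classes, the Bayes error determines the minimax value of unlabeled data for conditional generation, in both TV and $W_1$ distance. A correction at sampling time lets a label-augmented diffusion model realize this value in TV distance. Several questions remain. We have not shown that a diffusion sampler attains the $W_1$ rate. The constants in Theorem~\ref{thm:minimax} depend on $K$, and continuous labels would need a different measure of overlap. We report no experiments, and the behavior of the correction with large trained networks remains to be tested.

\appendix
\section*{Supplementary Materials}

Throughout, $n=N_\ell$, $m=\Ne$ and $\bar\rho=\rho+n^{-\beta/(\beta+d)}$. Note that
\begin{equation}\label{range}
n/2\le m\le n^{(2\beta+d)/(\beta+d)}.
\end{equation}

\section{Proofs for the Corrected Sampler}

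\begin{proof}[Proof of Lemma~\ref{lem:key}]
For $f,g\ge0$ we have $2(\sqrt f-\sqrt g)^2-(f-2g)=(\sqrt f-2\sqrt g)^2\ge0$. Hence, for $q\ge0$,
\begin{equation}\label{cap}
|\min(2g,q)-f|\le|q-f|+(f-2g)_+\le|q-f|+2(\sqrt f-\sqrt g)^2.
\end{equation}
Let $\eta_y=F_y/F$, defined as any probability vector where $F=0$, and let $\hat\eta_y=G_y/G$. Let $y^*(\omega)$ maximize $\eta_y(\omega)$. Pointwise,
\[
\sum_y|\hat\eta_y\min(2G,q)-F_y|\le|\min(2G,q)-F|+F\sum_y|\hat\eta_y-\eta_y|.
\]
Since $H(F,G)\le\varepsilon_1$, \eqref{cap} shows that the first term integrates to at most $2\varepsilon_0+2\varepsilon_1^2$.

For the second term, put $\zeta_y=|\sqrt{\hat\eta_y}-\sqrt{\eta_y}|$ and $\zeta^2=\sum_y\zeta_y^2$. The identity
\[
\sqrt F(\sqrt{\eta_y}-\sqrt{\hat\eta_y})=(\sqrt{F_y}-\sqrt{G_y})+\sqrt{\hat\eta_y}(\sqrt G-\sqrt F)
\]
and Minkowski's inequality give $\int F\zeta^2\le4\varepsilon_1^2$. Both $\eta$ and $\hat\eta$ sum to one, so
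\[
\sum_y|\hat\eta_y-\eta_y|\le2\sum_{y\ne y^*}|\hat\eta_y-\eta_y|\le2\sum_{y\ne y^*}(2\sqrt{\eta_y}\,\zeta_y+\zeta_y^2)\le4\sqrt{1-\eta_{y^*}}\,\zeta+2\zeta^2.
\]
As $\int F(1-\eta_{y^*})=\varrho$, the Cauchy--Schwarz inequality bounds the integral of the second term by $8\sqrt\varrho\,\varepsilon_1+8\varepsilon_1^2$. This proves \eqref{key1}.

For \eqref{key2}, the term $y=y^*$ is at most $|q-F|+(F-F_{y^*})+2(\sqrt{F_{y^*}}-\sqrt{G_{y^*}})^2$ by \eqref{cap}. Every other term is at most $\max(2G_y,F_y)\le4F_y+4(\sqrt{F_y}-\sqrt{G_y})^2$. Summing and integrating gives the claim.
\end{proof}

\begin{lemma}\label{lem:norm}
Let $F_y\ge0$ satisfy $\int F_y=\pi_y$, and let $\alpha_y\ge0$, with $\alpha_y=0$ if $\hat\pi_y=0$. For $\hat\pi_y>0$, suppose that one trial for class $y$ yields an accepted path with sub-probability density $\alpha_y/(2\Lambda\hat\pi_y)$. Let $Q_y$ be the law of the path returned after at most $M$ trials. Then
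\[
\sum_y\pi_y\TV(F_y/\pi_y,Q_y)\le2\sum_y\|\alpha_y-F_y\|_1+6H^2(\pi,\hat\pi)+\Big(1-\frac1{8\Lambda}\Big)^M.
\]
\end{lemma}

\begin{proof}
Put $\Delta_y=\|\alpha_y-F_y\|_1$. If $\|\alpha_y\|_1<\pi_y/2$, then $\pi_y\le2\Delta_y$. If $\hat\pi_y>2\pi_y$, then $\pi_y\le6(\sqrt{\hat\pi_y}-\sqrt{\pi_y})^2$. In these two cases we bound the TV distance by one.

In the remaining case, each trial succeeds with probability at least $1/(8\Lambda)$. Given success, the path has density $\alpha_y/\|\alpha_y\|_1$, and
\[
\big\|F_y-\pi_y\alpha_y/\|\alpha_y\|_1\big\|_1\le\Delta_y+\big|\|\alpha_y\|_1-\pi_y\big|\le2\Delta_y.
\]
So class $y$ contributes at most $\Delta_y+\pi_y(1-1/(8\Lambda))^M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
An accepted path has sub-probability density $q_y^\tau A^\tau=\alpha_y^\tau/(2\hat\pi_y)$, where
\begin{equation}\label{alpha}
\alpha_y^u=(G^u_y/G^u)\min(2G^u,q^u_\varnothing).
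\end{equation}
For the two-evaluation variant, $\alpha_y^\tau$ is replaced by $\min(2G^\tau_y,q^\tau_\varnothing)$. Apply Lemma~\ref{lem:norm} with $\Lambda=1$, then Lemma~\ref{lem:key}, and use $H(\pi,\hat\pi)\le\varepsilon_1$. Passing from paths to endpoints does not increase the TV distance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $v_1,\dots,v_4$ be smooth probability densities with disjoint supports in the cube, and put $w_\theta=(1+\theta)v_1+(1-\theta)v_2$. We use two families of laws $P^\theta$, $|\theta|\le1$, and take $\hat s$ to be the exact scores of $P^0$. By de Bruijn's identity,
\[
\int_0^\infty\!\!\int p_t\,\|\nabla\log(p_t/p'_t)\|^2\dd x\dd t\le2\KL(p\|p')\le2\chi^2(p\|p'),
\]
where $p_t=p*\phi_t$ and $p_t'=p'*\phi_t$.

The first family has joint densities $f_0=w_\theta/4$ and $f_1=v_3/2$. Its Bayes error is zero. Its joint and marginal $\chi^2$ divergences from $P^0$ equal $\theta^2/2$, so both losses are at most $\theta^2$. The laws $P^{\theta}$ and $P^{-\theta}$ are at distance $|\theta|/2$ in $\E_Y\TV$. With $\theta=\min(e_0,e_1)$, the triangle inequality gives the lower bound $\min(e_0,e_1)/4$.

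For the second family, assume $e_1>0$, put $\mu=\max(\rho,e_1^2/2)$, and let
\[
f_0=\tfrac{1-\mu}2v_3+\tfrac\mu4w_\theta,\qquad f_1=\tfrac{1-\mu}2v_4+\tfrac\mu4w_{-\theta}.
\]
Take $\theta=\pm e_1/\sqrt{2\mu}$. The marginal does not depend on $\theta$, so $\mathcal L_{\mathrm m}=0$. Also $\mathcal L_{\mathrm c}\le2\mu\theta^2=e_1^2$. The Bayes error is $\mu(1-|\theta|)/2$, which is at most $\rho$ because either $\mu=\rho$ or $|\theta|=1$. The two laws are at distance $\mu|\theta|$, which gives the lower bound $\frac14\max(\sqrt\rho\,e_1,e_1^2)$. The larger of the two bounds proves (i).

For (ii), take $P^{e_1}$ from the first family, with its own marginal score and the conditional scores of $P^0$. The output of the standard sampler converges in TV to $P^0_{X|Y}$, which is at distance $e_1/4$.
\end{proof}

\section{Proof of Lemma~\ref{lem:dom}}

We use the multivariate Remez inequality \citep{brudnyi}: if $S$ is a polynomial of degree at most $l$ and $E$ is a measurable subset of a cube $Q$, then $\sup_Q|S|\le(4d|Q|/|E|)^l\sup_E|S|$.

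Choose $y_Q$ so that $f_{y_Q}=\max_yf_y$ on a subset of $Q$ of measure at least $h^d/K$. The function $g=\sum_{y\ne y_Q}f_y$ belongs to $\mathcal F^\beta(B)$ and equals $r$ on this subset. By Markov's inequality, $g\le2Kh^{-d}\int_Qr$ on a set $E\subset Q$ with $|E|\ge h^d/(2K)$.

Let $S$ be the Taylor polynomial of $g$ at $z$ of degree $l=\lceil\beta\rceil-1$, so that $|g(x)-S(x)|\le C\|x-z\|^\beta$. The Remez inequality gives
\[
\sup_Q|S|\le C\Big(h^{-d}\int_Qr+h^\beta\Big).
\]
By equivalence of norms on polynomials, $|S(x)|\le C(1+\|x-z\|/h)^l\sup_Q|S|$ for all $x$. This proves the first claim.

For the second, let $Q(z)$ be the cube with center $z$ and side $\sqrt u$. Integrating the first claim against $\phi_u(z-x)$ gives
\[
\sum_yf_y*\phi_u(z)-\max_yf_y*\phi_u(z)\le C\Big(u^{-d/2}\int_{Q(z)}r+u^{\beta/2}\Big).
\]
The integral of the left side over $\R^d$ is $\rho_u$. By Fubini's theorem, the region $[-1,2]^d$ contributes at most $C\{\rho(P)+u^{\beta/2}\}$. Its complement contributes at most $P(\|W_u\|\ge1)\le Cu^{\beta/2}$. \qed

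\section{Proof of Theorem~\ref{thm:diff}}

Put $\sigma=\sqrt\tau=m^{-1/(2\beta+d)}$. From \eqref{neff} and \eqref{range}, we have $\sigma\le C$ and
\begin{equation}\label{sig}
\sigma^{-d}/N\le\sigma^{2\beta},\qquad\rho\,\sigma^{-d}/n\le\sigma^{2\beta},\qquad\sigma^{-d}/n\le\sigma^\beta.
\end{equation}
For $g\in L^1(\R^d)$, define $\mathcal Ig(\omega)=g(\omega_T)/\phi_T(\omega_0)$. This is a linear isometry into $L^1(\mathbb W)$. It preserves Hellinger distances, and $F_y^u=\mathcal I(f_y*\phi_u)$.

\medskip\noindent\textit{Step 1: path errors.} Fix $u\in\{\tau,\dots,k\tau\}$, and let $\varepsilon_0(u),\varepsilon_1(u)$ be the errors at this level. Let
\[
\hat f_{y,u}(z)=\frac1n\sum_{i\le n}1\{Y_i=y\}\phi_u(z-X_i),
\]
which has mean $f_y*\phi_u(z)$. Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$,
\[
\E\sum_y\int\Big(\sqrt{\hat f_{y,u}}-\sqrt{f_y*\phi_u}\Big)^2\le\sum_y\int\frac{\mathrm{Var}\,\hat f_{y,u}}{f_y*\phi_u}\le\frac Kn\int\sup_{x\in[0,1]^d}\phi_u(z-x)\dd z\le\frac{C\sigma^{-d}}n.
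\]
The densities $\mathcal I(\hat\mu_y*\phi_u)$ and $q_y^u$ describe the same SDE, started from $\hat\mu_y*\phi_{u+T}$ and from $\phi_T$ respectively. Their squared Hellinger distance is therefore at most $(d+du)/(2T)\le C\sigma^{2\beta}$. The same computation applies to the null label, with $N$ in place of $n$. Hence
\[
\E\varepsilon_0(u)^2\le C\sigma^{2\beta},\qquad\E\varepsilon_1(u)^2\le C(\sigma^{-d}/n+\sigma^{2\beta})\le C\sigma^\beta.
\]
Lemma~\ref{lem:dom} gives $\rho_u\le C(\rho+\sigma^\beta)$, so $\rho_u\E\varepsilon_1(u)^2\le C\sigma^{2\beta}$ by \eqref{sig}. With $\alpha_y^u$ as in \eqref{alpha}, inequality \eqref{key1} yields
\begin{equation}\label{level}
\E\sum_y\|\alpha_y^u-F_y^u\|_1\le C\sigma^\beta.
\end{equation}

\noindent\textit{Step 2: bias.} We have $\sum_jc_j=1$ and $\sum_jc_jj^l=0$ for $1\le l<k$. So the kernel $\sum_jc_j\phi_{j\tau}$ has integral one and vanishing moments of orders $1,\dots,2k-1$. As $2k-1\ge\lceil\beta\rceil-1$, Taylor's theorem gives $|\sum_jc_jf_y*\phi_{j\tau}-f_y|\le C\sigma^\beta$ pointwise. Bounding the Gaussian tails outside $[-1,2]^d$ as before, we obtain
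\begin{equation}\label{bias}
\Big\|\sum_jc_jF_y^{j\tau}-\mathcal If_y\Big\|_1\le C\sigma^\beta.
\end{equation}

\noindent\textit{Step 3: the sampler.} By \eqref{acck}, an accepted path has sub-probability density $\alpha_y/(2\Lambda\hat\pi_y)$, where $\alpha_y=(\sum_jc_j\alpha_y^{j\tau})_+$. Taking the positive part cannot increase the distance to $\mathcal If_y\ge0$. Thus \eqref{level} and \eqref{bias} give $\E\sum_y\|\alpha_y-\mathcal If_y\|_1\le C\sigma^\beta$.

Now apply Lemma~\ref{lem:norm} with $F_y=\mathcal If_y$. Its other two terms are at most $6\varepsilon_1(\tau)^2$ and $1/(2+m)$, both of which have expectation $O(\sigma^\beta)$. Under $\mathcal If_y/\pi_y$, the endpoint has law $P_{X|Y=y}$, which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:minimax}}

\subsection{Upper Bound}

The claim is trivial for $n\le2$, by \eqref{range}. Otherwise, take three disjoint blocks $I_1,I_2,I_3$ of $n_1=\lfloor n/3\rfloor$ labeled observations. Let $I_4$ index all observations outside $I_1\cup I_2$, so that $|I_4|\ge N/3$.

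\medskip\noindent\textit{Step 1: a classifier.} Partition $[0,1]^d$ into cubes of side $h=1/\lceil n^{1/(\beta+d)}\rceil$. Let $\hat c$ give each cube the label of the first point of $I_1$ that falls in it, or the label $0$ if there is none. Let $R=P(Y\ne\hat c(X)\mid I_1)$.

Consider a cube $Q$ with class masses $P_y=\int_Qf_y$ and total mass $P_Q>0$. As in \citet{cover}, its expected contribution to $R$ is at most
\[
P_Q-\sum_yP_y^2/P_Q+P_Q(1-P_Q)^{n_1}\le2(P_Q-\max_yP_y)+1/n_1.
\]
By Lemma~\ref{lem:dom}, $P_Q-\max_yP_y\le C(\int_Qr+h^{\beta+d})$. Summing over cubes,
\[
\E R\le C(\rho+h^\beta+h^{-d}/n)\le C\bar\rho.
\]

\noindent\textit{Step 2: a resolution.} Let $S$ be the number of errors of $\hat c$ on $I_2$, and put
\[
v=\frac1N+\frac R{n_1},\qquad\hat v=\frac1N+\frac{S+1}{n_1^2}.
\]
Then $\E v\le\E\hat v\le C/m$. Given $I_1$, the variable $S$ is binomial, so $\E[1/(S+1)\mid I_1]\le1/(n_1R)$. Therefore $\E[1/\hat v\mid I_1]\le\min(N,n_1/R)\le2/v$. By Jensen's inequality, for $0<\gamma\le1/2$,
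\begin{equation}\label{jensen}
\E\big[\hat v^\gamma+\hat v^{\gamma-1/2}\sqrt v\big]\le Cm^{-\gamma}.
\end{equation}
Let $J\ge0$ be the least integer with $2^{-J(2\beta+d)}\le\hat v$. Since $n^{-2}\le\hat v\le3$, we have $2^{-J(2\beta+d)}\asymp\hat v$ and $J+1\le C\log(2+m)$.

\medskip\noindent\textit{Step 3: debiasing.} Define the signed measure
\[
\hat\nu_y=\frac1{|I_4|}\sum_{i\in I_4}1\{\hat c(X_i)=y\}\delta_{X_i}+\frac1{n_1}\sum_{i\in I_3}\big(1\{Y_i=y\}-1\{\hat c(X_i)=y\}\big)\delta_{X_i}.
\]
Write $\E'$ for expectation given $I_1$ and $I_2$. For bounded $\psi$, we have $\E'\int\psi\dd\hat\nu_y=\int\psi f_y$, and the conditional variance is at most
\[
\frac6N\E'\psi(X)^2+\frac2{n_1}\E'\big[\psi(X)^21\{Y\ne\hat c(X)\}\big].
\]
Let $\Pi_j$ be the $L^2([0,1]^d)$ projection onto functions that are polynomials of degree at most $\lceil\beta\rceil$ on each dyadic cube of side $2^{-j}$. It extends to measures through an orthonormal basis $(\psi_i)$ of its range, and $\sum_i\psi_i^2\le C2^{jd}$ pointwise. Hence
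\begin{equation}\label{var}
\E'\|\Pi_j(\hat\nu_y-f_y)\|_2^2\le C2^{jd}v,\qquad\|f_y-\Pi_jf_y\|_2\le C2^{-j\beta}.
\end{equation}
Put $\tilde f_y=\Pi_J\hat\nu_y$.

\medskip\noindent\textit{Step 4: TV distance.} By \eqref{var}, and by \eqref{jensen} with $\gamma=\beta/(2\beta+d)$,
\[
\E\|\tilde f_y-f_y\|_1\le C\,\E[2^{-J\beta}+2^{Jd/2}\sqrt v]\le C\Psi_{\TV}(m).
\]
Take the positive part of $\tilde f_y$ and normalize it, returning any law if it is zero. As in Lemma~\ref{lem:norm}, $\pi_y$ times the resulting TV error is at most $\|\tilde f_y-f_y\|_1$.

\medskip\noindent\textit{Step 5: $W_1$ distance.} Let $\|\cdot\|_*$ be the norm dual to the 1-Lipschitz functions $\varphi$ on the cube with $|\varphi|\le\sqrt d$. The theorem of \citet{dorronsoro} states that, for $\varphi\in H^1(\R^d)$,
\[
\sum_{Q\ \mathrm{dyadic}}\mathrm{side}(Q)^{-2}\inf_{A\ \mathrm{affine}}\int_Q|\varphi-A|^2\le C\|\nabla\varphi\|_2^2.
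\]
Applied to a compactly supported Lipschitz extension of $\varphi$, it gives $\sum_{j\ge0}4^j\|(\Pi_j-\Pi_{j-1})\varphi\|_2^2\le C$, where $\Pi_{-1}=0$. By orthogonality,
\[
\langle\varphi,\tilde f_y-f_y\rangle=\sum_{j\le J}\langle(\Pi_j-\Pi_{j-1})\varphi,\Pi_j(\hat\nu_y-f_y)\rangle-\langle\varphi-\Pi_J\varphi,f_y-\Pi_Jf_y\rangle.
\]
Since $\|\varphi-\Pi_J\varphi\|_2\le C2^{-J}$, the Cauchy--Schwarz inequality and \eqref{var} give
\[
\E'\|\tilde f_y-f_y\|_*\le C\Big(v\sum_{j\le J}2^{j(d-2)}\Big)^{1/2}+C2^{-J(\beta+1)}.
\]
For $d\ge3$, apply \eqref{jensen} with $\gamma=(\beta+1)/(2\beta+d)$. For $d\le2$, the last term is at most $C\sqrt{\hat v}$, and the sum is at most $2$ if $d=1$ and equals $J+1$ if $d=2$. In every case, $\E\|\tilde f_y-f_y\|_*\le C\Psi_{W_1}(m)$.

Finally, choose a nonnegative measure $\check f_y$ on the cube whose $\|\cdot\|_*$-distance to $\tilde f_y$ is within $n^{-2}$ of the infimum. This can be done measurably using a countable dense family. Then $\|\check f_y-f_y\|_*\le2\|\tilde f_y-f_y\|_*+n^{-2}$. Normalize $\check f_y$, returning any law on the cube if it is zero. The constant $\sqrt d$ is an admissible test function, so $\pi_y$ times the resulting $W_1$ error is at most $2\|\check f_y-f_y\|_*$. Summing over $y$ proves the upper bound. No step uses the value of $\rho$.

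\subsection{Lower Bound}

\noindent\textit{Step 1: a hypercube of laws.} Fix two congruent cubes $\mathcal C_0,\mathcal C_1\subset(0,1)^d$ at positive distance from each other. Fix a smooth $w$ with $0\le w\le1$ and $w=1$ on both cubes. Fix smooth probability densities $u_0,\dots,u_{K-1}$. Choose these so that the supports of $w,u_0,\dots,u_{K-1}$ are disjoint compact subsets of $(0,1)^d$.

Let $h=1/\lceil m^{1/(2\beta+d)}\rceil$. Divide $\mathcal C_i$ into $h^{-d}$ congruent subcubes with centers $x_{l,i}$. Put $\psi_{l,i}(x)=\psi((x-x_{l,i})/h)$, where $\psi$ is a fixed nonzero smooth radial function with values in $[0,1]$, supported so that $\psi_{l,i}$ lives inside its subcube. Let $a=\kappa h^\beta$, where $\kappa\le1/(4K)$ is a small constant. For $\theta\in\{0,1\}^{h^{-d}}$, define $P^\theta$ by
\begin{align*}
f_0&=b_0u_0+\lambda w+a\sum_l\psi_{l,\theta_l},\\
f_1&=b_1u_1+\chi\Big(\lambda w+a\sum_l\psi_{l,1-\theta_l}\Big),
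\end{align*}
and $f_y=u_y/K$ for $y\ge2$. We choose $\chi\in\{0,1\}$ and $\lambda\le1/(4K)$ below. The constants $b_0,b_1>0$ give each class mass $1/K$ and do not depend on $\theta$. Assumption~\ref{a1} holds once $B_0$ is large enough. We will use the inequality
\[
(\sqrt{\lambda+t}-\sqrt\lambda)^2\le a^2/(\lambda+a),\qquad0\le t\le a.
\]

\emph{Case A: $m=n/\bar\rho$.} Take $\chi=1$ and $\lambda=\rho/(4K)$. The Bayes error is $\lambda\int w\le\rho$. The marginal of $X$ does not depend on $\theta$, so the unlabeled data are uninformative. By \eqref{range}, $h\ge\frac12n^{-1/(\beta+d)}$, and so $\lambda+a\ge2^{-\beta}\kappa\bar\rho$. If one coordinate of $\theta$ is flipped, the squared Hellinger distance between the laws of the data is at most
\[
4na^2h^d/(\lambda+a)\le2^{\beta+2}\kappa.
\]

\emph{Case B: $m=N$.} Take $\chi=0$ and $\lambda=1/(4K)$, and reveal all $N$ labels to the estimator. The Bayes error is zero. Flipping one coordinate gives squared Hellinger distance at most $2Na^2h^d/\lambda\le8K\kappa^2$.

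In both cases, we choose $\kappa$ so that neighboring data laws are within TV distance $1/2$.

\medskip\noindent\textit{Step 2: reduction to random signs.} Give $\theta$ the uniform prior, and let $\theta'$ be an independent draw from the posterior. The likelihood of each observation depends on at most one coordinate of $\theta$, so the posterior is a product measure. Given the data, the variables $\xi_l=\theta_l-\theta_l'$ are therefore independent and symmetric. Hence $(\xi_l)$ has the law of $(\epsilon_l|\xi_l|)$, where the $\epsilon_l$ are independent random signs, independent of $\xi$.

Let $p_l$ be the posterior mean of $\theta_l$. Then
\[
P(\xi_l\ne0)=2\E p_l(1-p_l)\ge\E\min(p_l,1-p_l)\ge1/4,
\]
because the third expression is the Bayes error of testing $\theta_l$.

Both distances are induced by norms $\|\cdot\|_D$ on signed measures of total mass zero, and
\[
P^\theta_{X|Y=0}-P^{\theta'}_{X|Y=0}=Ka\sum_l\xi_l(\psi_{l,1}-\psi_{l,0}).
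\]
Any estimator has the same risk against $\theta'$ as against $\theta$. By the triangle inequality, its Bayes risk is at least $\frac a2\E\|\sum_l\xi_l(\psi_{l,0}-\psi_{l,1})\|_D$. Apply Jensen's inequality to $(|\xi_l|)$, and then the contraction principle for random signs. The Bayes risk is thus at least
\begin{equation}\label{rad}
\frac a8\,\E\|\nu\|_D,\qquad\nu=\sum_l\epsilon_l(\psi_{l,0}-\psi_{l,1}).
\end{equation}

\noindent\textit{Step 3: TV, and $W_1$ for $d\ne2$.} We have $\|\nu\|_{\TV}\ge c$, so \eqref{rad} gives $ch^\beta\asymp\Psi_{\TV}(m)$.

The test function $ch\sum_l\epsilon_l\psi_{l,0}$ is 1-Lipschitz for small $c$, and shows that $\|\nu\|_{W_1}\ge ch$. This gives $ch^{\beta+1}$, which is the claim for $d\ge3$.

For $d=1$, use a 1-Lipschitz function that is a positive constant on $\mathcal C_0$ and zero on $\mathcal C_1$, or its negative. Then $\E\|\nu\|_{W_1}\ge ch\,\E|\sum_l\epsilon_l|\ge c\sqrt h$, and $h^{\beta+1/2}\asymp m^{-1/2}$.

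\medskip\noindent\textit{Step 4: $W_1$ for $d=2$.} It suffices to show that $\E\|\nu\|_{W_1}\ge cs$, where $s^2=h^2\log(2/h)$. By Step 3, we may assume that $h$ is small. This is a matching bound in the sense of \citet{akt}, and we follow the argument of \citet{ambrosio}.

Let $U_l$ be the logarithmic potential with $-\Delta U_l=\psi_{l,0}-\psi_{l,1}$, and let $U=\sum_l\epsilon_lU_l$. By Newton's theorem, the field of one bump has magnitude $ch^2/\|x-x_{l,i}\|$ when $\|x-x_{l,i}\|\ge h$, and it is $O(h)$ everywhere. The two bumps have equal mass and lie a distance of order one apart. Consequently $\int\|\nabla U_l\|^2\asymp h^4\log(2/h)$, and $U_l=O(\|x\|^{-1})$ and $\nabla U_l=O(\|x\|^{-2})$ at infinity.

Let $V=\sum_l\|\nabla U_l\|^2$. Summing over the grid gives $\sup V\le Cs^2$ and $\int V\asymp s^2$. By Khintchine's inequality,
\[
\E\int\|\nabla U\|^2=\int V\ge cs^2,\qquad\E\int\|\nabla U\|^4\le3\int V^2\le Cs^4.
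\]

We now use Lipschitz truncation \citep{acerbi}. For $L>0$, there is an $L$-Lipschitz function $U^L$ that equals $U$ outside the set $E$ on which the maximal function of $\|\nabla U\|$ exceeds $cL$. This set is bounded, and $|E|\le CL^{-4}\int\|\nabla U\|^4$. Integration by parts and H\"older's inequality give
\[
\int U^L\nu=\int\nabla U^L\cdot\nabla U\ge\int\|\nabla U\|^2-\int_E\big(\|\nabla U\|^2+L\|\nabla U\|\big)\ge\int\|\nabla U\|^2-\frac C{L^2}\int\|\nabla U\|^4.
\]
Take $L$ to be a large constant multiple of $s$. Then $\E\|\nu\|_{W_1}\ge L^{-1}\E\int U^L\nu\ge cs$. Since $as\asymp\Psi_{W_1}(m)$, the proof is complete. \qed

\subsection{Proofs of Remarks~\ref{rem:kl} and~\ref{rem:su}}

For Remark~\ref{rem:kl}, use the construction of Case A with $\rho=0$ and $n/\bar\rho$ in place of $m$. It is valid for every $N_u$. Since $\lambda=0$, the laws $P^\theta_{X|Y=0}$ and $P^{\theta'}_{X|Y=0}$ satisfy $H^2=2\TV$, and the expectation of this quantity is at least $ca$. By the triangle inequality for $H$, the Bayes risk in $H^2$ is at least $ca\asymp n^{-\beta/(\beta+d)}$.

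For Remark~\ref{rem:su}, take $h=1/\lceil n^{1/(2\beta+d)}\rceil$. On the unit cube, let
\[
f_0=\lambda+a\sum_l\psi_{l,\theta_l},\qquad f_1=\lambda+a\sum_l\psi_{l,1-\theta_l},\qquad f_y=1/K\quad(y\ge2),
\]
where $\lambda\ge3/(4K)$ gives each class mass $1/K$. The class densities take values in $[1/2,2]$, and the marginal does not depend on $\theta$. Neighboring data laws have squared Hellinger distance at most $4na^2h^d/\lambda\le6K\kappa^2$. Steps 2 and 3 then give the lower bound $cn^{-\beta/(2\beta+d)}$. \qed

\end{document}
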